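# A Short Proof of Convergence for Stochastic Splitting Methods in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Han, Guo and Zhao state that bounded iterates of SARAH-ADMM on a semi-algebraic problem have finite expected length and converge almost surely to a stationary point, provided the penalty parameter is large enough. We give a short proof of both conclusions from one pathwise inequality and one supermartingale. It needs no variance recursion and no Kurdyka-Łojasiewicz (KL) inequality in expectation. Our penalty threshold, unlike theirs, depends on the KL exponent, and a non-square constraint matrix also requires a large proximal term. Counterexamples show that neither change can be avoided: under the original parameter condition, both conclusions are false.

**Keywords:** Nonsmooth nonconvex optimization; Alternating direction method of multipliers; Variance reduction; Kurdyka-Łojasiewicz inequality; Finite length

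## 1 Introduction

Many regularized learning problems take the form

$$\min_x\ f(x)+g(Ax),\qquad f=\frac1N\sum_{i=1}^N f_i, \tag{1}$$

where the $f_i:\mathbb R^m\to\mathbb R$ are smooth, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ may be nonsmooth, $A\in\mathbb R^{n\times m}$, and no convexity is assumed. For large $N$, Hu, Han, Guo and Zhao [7] combine the loopless SARAH gradient estimator [8, 11] with the alternating direction method of multipliers (ADMM) and with proximal gradient descent (PGD). Their main result [7, Theorem 3.1] asserts finite expected length and almost sure convergence of the ADMM iterates.

For deterministic descent methods, such results follow by telescoping a desingularized objective gap [1, 4]. The proof in [7], like that in [2], applies this argument to expected values, through a KL inequality in expectation taken from [5]. Zhang [13] has shown that the proof of that inequality is incorrect and that its power-type form can fail.

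Other approaches apply the KL inequality pointwise. Zhang [13] obtains almost sure finite length when the limiting objective value is deterministic. Fest, Repetti and Chouzenoux [6] treat smooth problems whose Lyapunov values eventually stay above their limit. Yang [12] allows random limiting values for exact-gradient block methods, which descend on every path, and treats estimators with memory under a separate assumption. SARAH iterates need not descend and may cross a critical level repeatedly. We know of no earlier valid proof of the expected-length statement in this setting.

This paper makes two contributions. First, we prove both conclusions of [7, Theorem 3.1], with no assumption on the limiting value. The proof uses only one probabilistic fact: each iteration computes a full gradient with probability $p$. It needs no analysis of the cluster set and no preliminary convergence result.

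Second, we correct the hypothesis on the parameters. The theorem in [7] lists none, but its proof inherits from [7, Corollary 3.1] the requirement that a certain quantity $\delta$ be positive, or that the penalty $\beta$ exceed some constant. For square $A$, we prove the theorem for all $\beta$ above an explicit constant that involves the KL exponent. For non-square $A$, we also require a large enough proximal term. We do not prove it under $\delta>0$ alone, because that version is false.

Sect. 2 collects the preliminaries, Sect. 3 contains the algorithms and the proof, Sect. 4 presents the counterexamples, and Sect. 5 concludes. The appendix verifies the main counterexample and plays no part in the convergence proof.

## 2 Notations and Preliminaries

**Notation 1.** We write $\partial$ for the limiting subdifferential, $A^*$ for the transpose, and $\|x\|_P^2=\langle Px,x\rangle$. The augmented Lagrangian of (1), with the constraint $Ax=y$, is

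$$L_\beta(z)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\tfrac\beta2\|Ax-y\|^2,\qquad z=(x,y,\lambda).$$

It is semi-algebraic if and only if the ordinary Lagrangian $L_0$ is.

**Definition 1.** A point $z$ is *stationary* if $0\in\partial L_0(z)$, that is, if $A^*\lambda=\nabla f(x)$, $-\lambda\in\partial g(y)$ and $Ax=y$.

We quote one deterministic result. It is proved in [3] for the Clarke subdifferential, which contains $\partial F$.

**Proposition 2.1** ([3, Corollary 9(iii) and Theorem 11]). *Let $F$ be proper, lower semicontinuous and semi-algebraic.*

*(i) Only finitely many real numbers are limits of $F(z_j)$ along sequences with $\zeta_j\in\partial F(z_j)$ and $(1+\|z_j\|)\|\zeta_j\|\to0$.*

*(ii) For $c\in\mathbb R$ and $R>0$ there are $t_0>0$ and a continuous strictly increasing $\varphi_0:[0,t_0)\to\mathbb R$, of class $C^1$ on $(0,t_0)$, such that $\varphi_0'(|F(z)-c|)\|\zeta\|\ge1$ whenever $\zeta\in\partial F(z)$, $\|z\|\le R$ and $0<|F(z)-c|<t_0$.*

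We use it in the following form, and call $\theta$ a *KL exponent* of $F$.

**Lemma 2.1.** *For such an $F$ there are a nonempty finite set $V\subset\mathbb R$ and $\theta\in[\frac12,1)$ with the following property. For each $R$ there is a $C$ such that*

$$\operatorname{dist}(F(z),V)^\theta\le C\|\zeta\|\quad\text{whenever }\zeta\in\partial F(z),\ \|z\|\le R,\ |F(z)|\le R. \tag{2}$$

**Proof.** Let $V$ consist of $0$ and the numbers in (i). When $F(z)$ lies outside a fixed neighborhood of $V$, the norms $\|\zeta\|$ in (2) are bounded away from zero. So it suffices to consider values near some $c\in V$.

Let $\mu_R(t)$ be the smaller of $1$ and $\inf\{\|\zeta\|:\zeta\in\partial F(z),\ \|z\|\le R,\ |F(z)-c|=t\}$. This function is semi-algebraic in $(R,t)$, and $1/\mu_R$ is integrable near $0$ by (ii). Its Puiseux expansion at $0$ therefore starts with a power $t^{\theta_R}$, where $\theta_R<1$. The graphs of the $\mu_R$ lie in algebraic curves of bounded degree, so the rationals $\theta_R$ have bounded denominators. Hence one $\theta\in[\frac12,1)$ dominates them for all $R$ and all $c\in V$. $\square$

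## 3 Stochastic Splitting Methods and Convergence Analysis

As in [7], we assume that the subproblems below have solutions and that the following holds.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz with $L>0$, the function $g$ is proper and lower semicontinuous, and $AA^*\succeq\sigma I$ with $\sigma>0$.

Both algorithms start from $x_{-1}=x_0$ and $v_{-1}=\nabla f(x_0)$, and use the estimator

$$v_k=\begin{cases}\nabla f(x_k),&\chi_k=0,\\ v_{k-1}+\frac1M\sum_{i\in M_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big),&\chi_k=1.\end{cases}$$

Here $\mathbb P(\chi_k=0)=p\in(0,1]$, the batch $M_k$ consists of $M$ uniformly drawn indices, and all draws are independent. Ties between minimizers may be broken by any rule depending on the draws made so far.

Let $\mathcal F_k$ be the finite $\sigma$-algebra generated by the draws before iteration $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

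### 3.1 SARAH-ADMM

**Algorithm 1.** Fix $z_0$, numbers $\beta,\eta>0$ and a symmetric $G\succeq0$. With $P=G/\eta$, iterate

$$\begin{aligned}
y_{k+1}&\in\arg\min_y L_\beta(x_k,y,\lambda_k),\\
x_{k+1}&\in\arg\min_x\ \langle v_k-A^*\lambda_k,x\rangle+\tfrac12\|x-x_k\|_P^2+\tfrac\beta2\|Ax-y_{k+1}\|^2,\\
\lambda_{k+1}&=\lambda_k-\beta(Ax_{k+1}-y_{k+1}).
\end{aligned}$$

### 3.2 SARAH-PGD

**Algorithm 2.** Let $A=I$, and let $D_h$ be the Bregman distance of a $\gamma$-strongly convex $C^1$ function $h$ on $\mathbb R^m$. Fix $x_0$ and $\alpha>0$, and iterate

$$x_{k+1}\in\arg\min_x\ \langle v_k,x-x_k\rangle+\tfrac1\alpha D_h(x,x_k)+g(x).$$

### 3.3 Convergence Analysis of SARAH-ADMM

Suppose that $L_\beta$ is semi-algebraic. Take $V$ and $\theta$ from Lemma 2.1 applied to $L_0$, so that they depend only on $f$, $g$ and $A$. Put $\varepsilon=p(1-\theta)/24$. Our condition on the parameters is

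$$\sigma\beta\ge\frac{12(2L+\|P\|)^2}{\varepsilon L},\qquad P+\frac\beta2A^*A\succeq\frac{20L}{\varepsilon}I. \tag{3}$$

For square $A$ we have $A^*A\succeq\sigma I$, so the first inequality implies the second, and (3) says only that $\beta$ is large. For general $A$, it suffices to take $P\succeq(20L/\varepsilon)I$ and then $\beta$ large.

Write $d_k=x_k-x_{k-1}$ and $e_k=v_k-\nabla f(x_k)$. For $k\ge1$, define the $\mathcal F_k$-measurable quantities

$$r_k=\|d_k\|+\frac{\|e_{k-1}\|}{2L},\qquad H_k=Lr_k^2+\beta\|Ax_k-y_k\|^2 .$$

For $k\ge1$, the optimality conditions of the subproblems read

$$A^*\lambda_k=v_{k-1}+Pd_k,\qquad -\lambda_k-\beta Ad_k\in\partial g(y_k). \tag{4}$$

The first two lemmas hold on every sample path.

**Lemma 3.1.** *For $k\ge1$, each of $\|\nabla f(x_k)-v_{k-1}\|$, $\|v_k-v_{k-1}\|$ and $\|e_k\|$ is at most $2Lr_k$. Moreover, $r_{k+1}\le\chi_kr_k+\|d_{k+1}\|$.*

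**Proof.** We have $\|\nabla f(x_k)-v_{k-1}\|\le L\|d_k\|+\|e_{k-1}\|$. If $\chi_k=0$, then $v_k=\nabla f(x_k)$ and $e_k=0$. If $\chi_k=1$, then $\|v_k-v_{k-1}\|\le L\|d_k\|$, and adding the two bounds gives $\|e_k\|\le2Lr_k$. $\square$

**Lemma 3.2.** *Under (3), for all $k\ge1$ and $b\in[1,2]$,*

$$L_\beta(z_{k+1})+bH_{k+1}\le L_\beta(z_k)+(b\chi_k+\varepsilon)H_k .$$

**Proof.** Abbreviate $r=r_k$, $D=\|d_{k+1}\|$ and $\Lambda=\beta\|Ax_{k+1}-y_{k+1}\|^2=\|\lambda_{k+1}-\lambda_k\|^2/\beta$.

The $y$-update does not increase $L_\beta$, and the $\lambda$-update adds $\Lambda$. The $x$-update minimizes a quadratic with Hessian $P+\beta A^*A$, so it changes $L_\beta$ by

$$f(x_{k+1})-f(x_k)-\langle v_k,d_{k+1}\rangle-\|d_{k+1}\|^2_{P+\frac\beta2A^*A}.$$

Since $\nabla f$ is $L$-Lipschitz and $\|e_k\|\le2Lr$,

$$L_\beta(z_{k+1})-L_\beta(z_k)\le2LrD+\Big(\frac L2-\frac{20L}\varepsilon\Big)D^2+\Lambda. \tag{5}$$

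Lemma 3.1 also gives

$$bH_{k+1}\le b\chi_kLr^2+4LrD+2LD^2+2\Lambda. \tag{6}$$

As in [7, 9], we bound the multiplier step using (4):

$$\sqrt\sigma\,\|\lambda_{k+1}-\lambda_k\|\le\|v_k-v_{k-1}+P(d_{k+1}-d_k)\|\le(2L+\|P\|)(r+D).$$

Hence $3\Lambda\le\frac{\varepsilon L}2(r^2+D^2)$ by (3). Now add (5) and (6), and use $6LrD\le\frac{\varepsilon L}2r^2+\frac{18L}\varepsilon D^2$. The coefficient of $D^2$ is at most $3L-2L/\varepsilon<0$. What remains is $(b\chi_k+\varepsilon)Lr^2\le(b\chi_k+\varepsilon)H_k$. $\square$

Thus $L_\beta(z_k)+bH_k$ falls by at least $H_k/2$ when a full gradient is computed, and otherwise rises by at most $\varepsilon H_k$. The next lemma shows that the falls outweigh the rises after desingularization, on both sides of every critical value. Applying the KL inequality pointwise follows [6, 13], and requiring sufficient decrease only with positive conditional probability appears in [12].

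**Lemma 3.3.** *Let $F_k$ and $H_k\ge0$ be real $\mathcal F_k$-measurable variables, $T$ a stopping time, and $C>0$ a constant. Suppose that, whenever $1\le k<T$:*

*(a) $F_{k+1}+bH_{k+1}\le F_k+(b\chi_k+\varepsilon)H_k$ for all $b\in[1,2]$;*

*(b) $F_k\ge-C$;*

*(c) if $H_k\le1$, then $\operatorname{dist}(F_k,V)^\theta\le C\sqrt{H_k}$.*

*Then $\mathbb E\sum_{1\le k<T}\sqrt{H_k}<\infty$.*

**Proof.** Let $\omega(u)=1+\sum_{c\in V}|u-c|^{-\theta}$. Every compact interval $J$ of positive length satisfies

$$\int_J\omega\le\frac2{1-\theta}\,|J|\inf_J\omega. \tag{7}$$

This is the classical $A_1$ property of power weights [10]. To verify it, it suffices to treat the weight $|u|^{-\theta}$ on $J=[s,t]$ with $|s|\le t$, where its infimum is $t^{-\theta}$. If $s\ge0$, its mean on $J$ is at most its mean on $[0,t]$, which is $t^{-\theta}/(1-\theta)$. If $s<0$, its integral is at most $2t^{1-\theta}/(1-\theta)$, while $|J|\ge t$.

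Define a nondecreasing function $\varphi\ge0$ and a potential $U_k\ge0$ by

$$\varphi(t)=\int_{-C}^{\max\{t,-C\}}\omega(u)\,du,\qquad U_k=\int_1^2\varphi(F_k+bH_k)\,db .$$

Suppose that $1\le k<T$ and $H_k>0$. Put $\phi(b)=\varphi(F_k+bH_k)$, $J=[F_k,F_k+3H_k]$ and $\Delta=H_k\inf_J\omega$. If $\chi_k=0$, then (a) and (b) give

$$U_{k+1}-U_k\le\phi(\varepsilon)-\phi(1)\le-\Delta/2 .$$

If $\chi_k=1$, then (a) and (7) give

$$U_{k+1}-U_k\le\int_2^{2+\varepsilon}\phi-\int_1^{1+\varepsilon}\phi\le\varepsilon\int_J\omega\le\frac{6\varepsilon}{1-\theta}\Delta=\frac p4\Delta .$$

Consequently $\mathbb E_kU_{k+1}\le U_k-p\Delta/4$.

If $H_k>1$, then $\Delta\ge H_k\ge\sqrt{H_k}$. If $H_k\le1$, then (c) and $\theta\ge\frac12$ give

$$\Delta\ge\frac{H_k}{(\operatorname{dist}(F_k,V)+3H_k)^\theta}\ge\frac{\sqrt{H_k}}{C+3}.$$

So on $\{k<T\}$ we have

$$\mathbb E_kU_{k+1}\le U_k-\frac p{4(C+3)}\sqrt{H_k},$$

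the case $H_k=0$ being immediate from (a). Multiply by $\mathbf 1_{\{k<T\}}$, take expectations and sum. Since $U_k\ge0$, the sum in the statement is at most $4(C+3)\,\mathbb EU_1/p$. $\square$

**Theorem 3.1.** *Suppose that Assumption 1 and (3) hold and that $L_\beta$ is semi-algebraic. If the iterates of SARAH-ADMM are bounded by a constant, then*

$$\sum_{k=0}^\infty\mathbb E\|z_{k+1}-z_k\|<\infty,$$

*and $z_k$ converges almost surely to a stationary point. Without any boundedness assumption, almost every bounded sample path has finite length and converges to a stationary point.*

**Proof.** Fix $R>\|z_0\|$ and let $T=\inf\{k:\|z_k\|>R\}$. We apply Lemma 3.3 with $F_k=L_\beta(z_k)$. Condition (a) is Lemma 3.2.

For $1\le k<T$, the values $g(y_k)$ are uniformly bounded below by lower semicontinuity. They are uniformly bounded above because

$$L_\beta(x_{k-1},y_k,\lambda_{k-1})\le L_\beta(x_{k-1},y,\lambda_{k-1})\quad\text{for all }y, \tag{8}$$

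and we may fix $y\in\operatorname{dom}g$. Thus $F_k$ and $L_0(z_k)$ are uniformly bounded, which gives (b).

By (4) and Lemma 3.1, there is a constant $C_1$ with

$$\zeta_k:=\big(\nabla f(x_k)-v_{k-1}-Pd_k,\ -\beta Ad_k,\ y_k-Ax_k\big)\in\partial L_0(z_k),\qquad\|\zeta_k\|\le C_1\sqrt{H_k}.$$

Since $|F_k-L_0(z_k)|\le H_k$ and $\theta\ge\frac12$, inequality (2) gives (c). Therefore $\mathbb E\sum_{1\le k<T}\sqrt{H_k}<\infty$.

Next, $\|d_k\|\le r_k$, $\lambda_k-\lambda_{k-1}=-\beta(Ax_k-y_k)$, and

$$y_k-y_{k-1}=Ad_k-(Ax_k-y_k)+(Ax_{k-1}-y_{k-1}).$$

So $\|z_k-z_{k-1}\|\le C_2(\sqrt{H_k}+\sqrt{H_{k-1}})$ for $k\ge2$ and a constant $C_2$, and hence

$$\mathbb E\sum_{1\le k<T}\|z_k-z_{k-1}\|<\infty .$$

If $R$ bounds the iterates, then $T=\infty$ and this is the first assertion. In general, let $R$ run through the integers. On almost every bounded path the length is then finite, $z_k$ has a limit $z^*$, and $\zeta_k\to0$.

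On such a path, (8) with $y=y^*$ and lower semicontinuity give $g(y_k)\to g(y^*)<\infty$. Thus $L_0(z_k)\to L_0(z^*)$, and closedness of the limiting subdifferential yields $0\in\partial L_0(z^*)$. $\square$

The statement in [7] allows the alternative that a stationary point is reached in finitely many steps. That alternative is not needed here.

### 3.4 Convergence Analysis of SARAH-PGD

The same argument gives the counterpart of [7, Theorem 3.3]. We add the assumption that $\nabla h$ is locally Lipschitz, which the subgradient bound uses.

**Theorem 3.2.** *Suppose that Assumption 1 holds, $\nabla h$ is Lipschitz on bounded sets, and $\psi=f+g$ is semi-algebraic with KL exponent $\theta$. Let $\alpha\le\gamma\varepsilon/(40L)$, where $\varepsilon=p(1-\theta)/24$. Then the conclusions of Theorem 3.1 hold for the iterates $x_k$ of SARAH-PGD, with stationarity meaning $0\in\partial\psi(x^*)$.*

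**Proof.** Take $F_k=\psi(x_k)$, $H_k=Lr_k^2$ and $T=\inf\{k:\|x_k\|>R\}$. Comparing $x_{k+1}$ with $x_k$ in the subproblem gives (5) for $\psi$, with $\Lambda=0$. Condition (a) follows as in Lemma 3.2, and (b) follows from lower semicontinuity.

Let $1\le k<T$. The vector

$$\nabla f(x_k)-v_{k-1}-\big(\nabla h(x_k)-\nabla h(x_{k-1})\big)/\alpha\in\partial\psi(x_k)$$

has norm $O(\sqrt{H_k})$. If $H_k\le1$, then $v_{k-1}$ is uniformly bounded, so comparison with a fixed point of $\operatorname{dom}g$ bounds $g(x_k)$ above. Hence (2) gives (c).

Since $\|d_k\|\le r_k$, Lemma 3.3 gives the length bounds. Comparison with the limit $x^*$ gives $g(x_k)\to g(x^*)$, and so $0\in\partial\psi(x^*)$. $\square$

## 4 Counterexamples

The quantity $\delta$ of [7, (5)] depends only on $L,\sigma,\beta,\eta,G,p,M$, and tends to $+\infty$ with $\beta$. Both examples below work for every $\beta$, so they include cases with $\delta>0$.

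### 4.1 The Proximal Term

Take $A=(1\ \ 0)$, $g=0$, $N=1$, $f(x)=(x^{(2)})^2$ and $P=I$. Start from $x_0=(0,1)$ and $y_0=\lambda_0=0$. Then $x_k=(0,(-1)^k)$ and $y_k=\lambda_k=0$ for every $\beta$. These iterates are bounded, never stationary, and divergent.

A condition on $P$ along $\ker A$ is therefore necessary. The proof of [7, Lemma 3.4] uses $\|Ad\|^2\ge\sigma\|d\|^2$, which follows from Assumption 1 only when $A$ is square.

### 4.2 The Penalty Threshold

Even for $A=I$, no threshold for $\beta$ that depends only on $L,\sigma,\eta,G,p,M$ is sufficient.

**Theorem 4.1.** *Let $\beta,L>0$, $p\in(0,1)$ and $M\ge1$ be arbitrary, and take $A=I$ on $\mathbb R^5$ and $G=0$. There are semi-algebraic $f_1,\dots,f_6,g$ satisfying Assumption 1, an initial point, and a rule for breaking ties in the $y$-update, such that:*

*(i) $z_k$ and $L_\beta(z_k)$ are bounded by a constant;*

*(ii) with probability at least $\frac12$, no $z_k$ is stationary and $\{z_k\}$ does not converge.*

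*In particular, the expected length is infinite.*

The proof is in the appendix. The iterates slide along very flat valleys, and a fixed pattern of mini-batches repeatedly lifts them back above a critical level. The tie-breaking rule depends on past draws, which the analysis in [7] permits, since it uses only that $y_{k+1}$ is a global minimizer. We do not know whether there is an example with unique minimizers.

## 5 Conclusions

Finite expected length and almost sure convergence of SARAH-ADMM follow from the pathwise inequality of Lemma 3.2 and the averaged potential of Lemma 3.3. The penalty threshold must depend on the objective through more than its smoothness constant. With the other data fixed, (3) requires $\beta$ of order $1/p$ for square $A$, as does the condition $\delta>0$. Our constants are not optimized and do not improve with the batch size. We make no claim about the convergence rates stated in [7].

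## Appendix

### Proof of Theorem 4.1

Dividing $f_i,g,v_k,\lambda_k$ and $L$ by $\beta$, we may assume $\beta=1$.

**Step 1: The data.** Write points of $\mathbb R^5$ as $(t,a,w,\xi,s)$. Let $\kappa(\xi,s)$ be a $C^2$ semi-algebraic function equal to $1$ on $[-1,1]^2$ and to $0$ outside $(-2,2)^2$. Put

$$f_1=\ell\kappa\xi s,\qquad f_2=-\tfrac12\ell\kappa s^2,\qquad f_3=-\ell'\kappa\xi s,\qquad f_{i+3}=-f_i\quad(i=1,2,3),$$

so that $f=0$. Choose $\ell\in(0,1]$ so small that, for every $\ell'\in(0,\ell]$, each $\nabla f_i$ is $L$-Lipschitz and has norm at most $\frac12$. Set $K=1+\ell/2$, and choose a positive integer $q$ so large that

$$\ell':=\frac{K^{q+3}}{(2K-1)(1-1/K)\,\ell\,(1+\ell)^q}\le\ell .$$

Let $\nu\ge10$ be an integer, to be fixed in Step 5. Inside $[0,\frac12]\times[-1,1]\times\mathbb R\times[-3,3]^2$, consider the three sheets

$$S_0=\{w=0\},\qquad S_\tau=\{w=(a+2\tau)t^\nu\}\quad(\tau=\pm1).$$

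Let $g=+\infty$ off their union, and on it let

$$g=\tfrac14t^{2\nu}-\tfrac12(w^2+\xi^2)+\Psi,\qquad
\Psi=\begin{cases}\xi^2/(2K)&\text{on }S_0,\\ \frac12(|\xi|-t^\nu)_+^2&\text{on }S_{\pm1}\setminus S_0.\end{cases}$$

The sheets meet only at $t=0$, where the first formula is the smaller. So $g$ is lower semicontinuous, semi-algebraic, and bounded on its compact domain.

With $\lambda_0=0$, Algorithm 1 gives $\lambda_k=v_{k-1}$ and

$$u_k:=x_k-v_{k-1},\qquad y_{k+1}\in\arg\min_y\ g(y)+\tfrac12\|y-u_k\|^2,\qquad x_{k+1}=y_{k+1}-v_k+v_{k-1}. \tag{9}$$

Only the $\xi$- and $s$-coordinates of $v_k$, written $v_k^\xi$ and $v_k^s$, can be nonzero.

**Step 2: Boundedness.** A full gradient sets $v$ to $0$, and a mini-batch changes each coordinate of $v$ by at most $1$. Suppose that $k$ is the first index at which a coordinate of $v_k$ exceeds $12$ in modulus. Then iterations $k-3,\dots,k$ used mini-batches, and that coordinate exceeds $9$ in modulus at each of them.

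For $i=k-2,k-1$, the same coordinate of $u_i=y_i-v_{i-1}-(v_{i-1}-v_{i-2})$ has modulus above $5$. It therefore has modulus $3$ in $y_{i+1}$, and at least $2$ in $x_{i+1}$. All component gradients then vanish at $x_{k-1}$ and $x_k$, so $v_k=v_{k-1}$, a contradiction. Together with (9), this proves (i).

**Step 3: The $y$-update.** Let $u=(t,a,w,\xi,s)$, with $0<t\le\frac14$, $|a|\le1$, $|w|\le3t^\nu$ and $|\xi|,|s|\le1$. Write the new point as $(t',a',w',\xi',s')$, and put $\rho=(t')^\nu$. Up to a constant, the objective in (9) is

$$\tfrac14\rho^2+\tfrac12\big[(t'-t)^2+(a'-a)^2+(s'-s)^2\big]-\big[ww'+\xi\xi'-\Psi\big].$$

Thus $s'=s$. Let $\Gamma$ be the maximum of the last bracket over $\xi'$, and let $\Pi$ be the projection onto $[-1,1]$. Direct minimization gives the following table. In it, $c$ is defined by writing the derivative of the reduced objective in $t'$ as $t'-t-\nu(t')^{\nu-1}c$.

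| | on $S_0$ | on $S_\tau$ |
|---|---|---|
| $\xi'$ | $K\xi$ | $\xi+\rho\operatorname{sign}\xi$, or any point of $[-\rho,\rho]$ if $\xi=0$ |
| $\Gamma$ | $\Gamma_0=K\xi^2/2$ | $\Gamma_\tau=\xi^2/2+\rho\lvert\xi\rvert+(a'+2\tau)\rho w$ |
| $a'$ | $a$ | $\Pi(a+\rho w)$ |
| $c$ | $-\rho/2$ | $\lvert\xi\rvert+(a'+2\tau)w-\rho/2$ |

We have $|c|\le2$ and $2\nu(t')^{\nu-1}\le(t')^2/2$ on $[0,\frac12]$. So $t'$ is interior, and

$$t'-t=\nu(t')^{\nu-1}c,\qquad|t'-t|\le t^2. \tag{10}$$

A minimizer lies on a sheet whose $\Gamma$ is largest at its $(t',a')$. If $\tau w\ge0$, then $\Gamma_\tau\ge\Gamma_{-\tau}$, so $S_{-\tau}$ can be avoided. If also $\xi=0$, then $S_\tau$ can be chosen. If $\xi=w=0$, any sheet can be chosen.

**Step 4: Rounds.** Say that the algorithm is *at rest* at time $k$ if $v_{k-1}=0$ and the points $x_{k-1},x_k$ have $\xi=0$ and the same $s$. Then $v_k=0$ whatever is drawn, and choosing $\xi'=0$ preserves rest.

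Call a mini-batch consisting of $M$ copies of $i$ an *$i$-batch*. Let $W$ be the following word of draws, in order:

- $\lceil40/\ell\rceil+3$ full gradients;
- one $1$-batch, then $q$ $2$-batches, then one $3$-batch;
- two full gradients.

Its length $|W|$ and its probability $\pi>0$ do not depend on $\nu$.

Start from $x_0=y_0=(j_0^{-1/2},0,0,0,0)$, where $j_0$ will be large in terms of $\nu$. We run rounds $j=j_0,j_0+1,\dots$. Round $j$ has a sign $\tau$, never uses $S_{-\tau}$, and begins at rest with $w=0$ and $0<t\le3j^{-1/2}$. It has three phases.

1. Choose $S_0$ until $t\le j^{-1/2}$.
2. Choose $S_\tau$ and $\xi'=0$ until $t\ge2j^{-1/2}$.
3. Proceed in blocks of $|W|$ iterations until the draws of a block spell $W$. Whenever $u_k$ has $\xi=0$, choose $S_\tau$ and $\xi'=\rho$. The one exception is the last iteration of a block, where we choose $S_0$ if $\xi=w=0$.

The round *fails* if $W$ does not occur within $\lceil2\pi^{-1}\log j\rceil$ blocks. This has conditional probability at most $j^{-2}$. Remaining ties, and all ties after a failure, are broken in any fixed way.

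Phase 1 is finite by (10). The first step of phase 2 decreases $t$. In its later steps, $|w|\ge t^\nu\ge\frac23\rho$ for large $j_0$, so $\rho/6\le c\le3|w|$. By (10), $t$ then increases, the phase is finite, and

$$\rho|w|\ge\frac{t'(t'-t)}{3\nu}\ge\frac{(t')^2-t^2}{6\nu}.$$

Summing gives

$$\sum_{\text{phase 2 of round }j}\rho|w|\ge\frac1{2\nu j}. \tag{11}$$

**Step 5: Phase 3 stays small.** Until it ends or fails, phase 3 lasts at most $n_j=|W|\lceil2\pi^{-1}\log j\rceil$ iterations. We have $8^{n_j}\le j^{C_0}$ for $j\ge2$, with $C_0$ independent of $\nu$. Fix $\nu>2C_0+4$ with $\nu\ge10$, and put $\bar\rho=(2j^{-1/2})^\nu$.

Suppose for now that $|\xi|,|s|\le1$ at all points $x_k,u_k$ encountered so far. By (10), $t=2j^{-1/2}+O(j^{-1}\log j)$ throughout the phase. Hence $t^\nu\in[\bar\rho/2,2\bar\rho]$ for large $j_0$. Also $s(x_{k+1})=s(x_k)-v_k^s$ by (9).

Let $Q_k=\|v_{k-1}\|+|\xi(x_k)|+|\xi(x_{k-1})|$, which vanishes at rest. The Hessians of the $f_i$ have norm at most $1$ on the unit square. So $\|v_k\|\le2Q_k$ and $|\xi(x_{k+1})|\le5Q_k+2\bar\rho$, which gives

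$$Q_{k+1}\le8Q_k+2\bar\rho .$$

The sum of the $Q_k$ over the phase is therefore at most $8^{n_j}\bar\rho$, which is at most $j^{-2}$ for large $j_0$. Take $j_0$ also so large that $\sum_{j\ge j_0}j^{-2}\le\frac12$. By induction on $k$, the supposed bounds $|\xi|,|s|\le1$ hold up to the first failure. Moreover, with probability at least $\frac12$ no round fails.

**Step 6: The word $W$ restores rest.** In phase 3,

$$\Gamma_0-\Gamma_\tau\ge\tfrac\ell4\xi^2-2\bar\rho|\xi|-36\bar\rho^2,$$

so $S_0$ is forced whenever $|\xi(u_k)|\ge20\bar\rho/\ell$.

Consider a block that spells $W$. After its first two iterations, $u=x=y$. Each further full-gradient iteration of the initial run increases $|\xi|$ by at least $\rho\ge\bar\rho/2$. On $S_\tau$ this is read from the table. On $S_0$ it holds because $\Gamma_0\ge\Gamma_\tau$ and $\xi\ne0$ imply $(K-1)|\xi|\ge2\rho$.

Hence, at the index $k$ of the $1$-batch,

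$$\xi(x_k)=X,\qquad\xi(x_{k-1})=X/K,\qquad s(x_k)=s(x_{k-1}),\qquad|X|\ge20\bar\rho/\ell .$$

The $1$-batch gives $v^\xi=0$ and $v^s=\ell(1-1/K)X$. Each $2$-batch multiplies $v^s$ by $1+\ell$ and keeps $v^\xi=0$. Meanwhile $\xi$ is multiplied by $K$ at every iteration. The iteration with the $3$-batch thus produces

$$\xi(y)=Y:=K^{q+2}X,\qquad v^\xi=Z:=\ell'(1+\ell)^q\ell(1-1/K)X=\frac{KY}{2K-1}.$$

By (9), the next input has $\xi(u)=Y-2Z=-Y/(2K-1)$, whose modulus is at least $|X|$. So $S_0$ is used again and gives $\xi(y)=-Z$. This iteration computes a full gradient, so $\xi(x)=-Z+Z=0$. The last iteration of the block then has $\xi=w=0$ and chooses $S_0$. The algorithm is now at rest with $w=0$, and the next round can begin.

**Step 7: Divergence.** Start with $\tau=1$, and reverse $\tau$ whenever a round ends with $a=\tau$. Suppose that no round fails. Within a round, $\tau w\ge0$, so $\tau a$ never decreases. By (11), round $j$ either reaches $a=\tau$ or increases $\tau a$ by at least $1/(2\nu j)$. Since the harmonic series diverges, $a$ takes each of the values $\pm1$ infinitely often. So $\{z_k\}$ does not converge.

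Finally, since $f=0$, a stationary point must satisfy $0\in\partial g(y)$. Every $y_k$ has $0<t\le\frac14$, and near such a point $\operatorname{dom}g$ is a single sheet. Varying $t$ along that sheet, with $a,\xi,s$ fixed, changes $g$ at a rate that is continuous in the point and has modulus at least $\nu t^{2\nu-1}/2$. Nearby Fréchet subgradients are therefore bounded away from $0$, and $0\notin\partial g(y_k)$. This proves (ii). $\square$
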